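# Efficiency of the innovation method for nonlinear diffusion processes under partial and noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The innovation method estimates the parameters of a diffusion process by maximizing the normal likelihood produced by an extended Kalman, Local Linearization or similar filter. For a nonlinear model this is not the likelihood of the data. In this paper, the method is nevertheless proved to be asymptotically efficient for ergodic stochastic differential equations of any order $q\ge2$, with nonlinear drift and multiplicative noise, when only the position is measured and the measurement errors have fixed variance. The sampling period $\Delta$ tends to zero and the time span $T$ grows like a power of $1/\Delta$. The model is shown to be locally asymptotically normal, with rate $T^{1/2}$ for the drift parameters and $T^{1/2}\Delta^{-1/(4q)}$ for the diffusion parameters. For every filter of the above type, the innovation estimator attains the information bound if $T\le\Delta^{-a}$ with $a<1/(2q)$. After a centering of its score, it does so for every $a$.

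## 1 Introduction

A stochastic oscillator is usually recorded through noisy measurements of its position, while the random forcing acts on a velocity that is never seen. The likelihood of such data has no closed form. The innovation method of Ozaki (1994) replaces it by the normal likelihood of the prediction errors of a filter that propagates only a mean and a variance (see also Nielsen & Madsen 2001, Singer 2002, Jimenez & Ozaki 2006).

Jimenez (2012a) proposed to control the bias of this method by refining the integration step of the filter. The asymptotic results of that paper require predictions that converge to the true conditional moments. For a nonlinear drift, refining the step does not give such predictions in general, since the Local Linearization (LL) mean converges to a solution of the noise-free equation. Filters of growing dimension can be used instead (Huang et al. 2026). This leaves open whether the filters used in practice give consistent estimators, and how much information they lose.

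The two difficulties of the problem have mostly been studied separately.

- When all coordinates are observed with noise, the optimal rate for the diffusion coefficient was found by Gloter & Jacod (2001). See also Ogihara (2018), Nakakita & Uchida (2019) and, for linear systems, Kutoyants (2021).
- Hidden coordinates without measurement noise are treated by Gloter & Gobet (2008), Pokern et al. (2009), Samson & Thieullen (2012), Ditlevsen & Samson (2019) and Iguchi et al. (2023).

For known parameters, the accuracy of Kalman-type filters in low noise was analyzed by Picard (1991) and Milheiro de Oliveira & Picard (2003). For nonlinear models with both hidden coordinates and measurement noise, neither the information bound nor an efficient estimator seems to be known.

In this paper both are obtained, and the efficient estimator is the innovation estimator itself. The drift is estimated as precisely as if the whole path were observed continuously and without error. The diffusion parameters are estimated at the rate $T^{1/2}\Delta^{-1/(4q)}$, with an explicit variance. The limit law depends neither on the filter nor on its integration step.

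Several known devices are used. The scaling of the filter is that of high gain observers (Deza et al. 1992). Revealing the state at the ends of blocks comes from Gloter & Gobet (2008), and representing a score by a divergence from Gobet (2001). Centering an auxiliary score by simulation is the idea of Gallant & Tauchen (1996).

Section 2 contains the model, the estimators and some tools. Section 3 proves the convergence of the filters, the limit law of the estimators (Theorem 6) and their efficiency (Theorem 9). Section 4 gives stronger results for LL filters with additive noise, and Section 5 applies them to the Van der Pol oscillator.

## 2 Notation and preliminaries

Let $q\ge2$ and $x=(x_1,\dots,x_q)$ with $x_j\in\mathbb R^r$. Consider the state equation
$$dx_j=x_{j+1}dt\quad(j<q),\qquad dx_q=f(x;\alpha)dt+g(x;\sigma)d\mathbf w,\tag{1}$$
where $\mathbf w$ is an $r$-dimensional Wiener process, and the observation equation
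$$z_k=x_1(k\Delta)+\eta_k,\qquad k=0,\dots,M-1.\tag{2}$$
The $\eta_k$ are i.i.d. $\mathcal N(0,\Pi)$ and independent of $\mathbf w$. The initial state and the matrix $\Pi>0$ are fixed and known. The parameter $\theta=(\alpha,\sigma)$ lies in a compact box $\Theta$.

In matrix form, $dx=(\mathbf Ax+\mathbf Gf)dt+\mathbf Gg\,d\mathbf w$ and $x_1=\mathbf Cx$, where $\mathbf A$ is the block shift, $\mathbf C=[I\ 0\cdots0]$ and $\mathbf G=[0\cdots0\ I]^\top$. Put $\Gamma=gg^\top$.

Limits are taken as $\Delta\to0$, with $T=M\Delta$ subject to
$$\Delta^{-a_0}\le T\le\Delta^{-a}\qquad\text{for some fixed }0<a_0\le a<\infty.\tag{3}$$
Set
$$\varepsilon=\Delta^{1/(2q)},\qquad\delta=\sqrt\varepsilon,\qquad\tau=\Delta/\varepsilon,\qquad n=T/\varepsilon .$$
Since $q\ge2$, $\sqrt\tau\le\delta^3$. The true parameter $\theta_0$ may depend on $\Delta$, and converges to an interior point $\theta_*$ of $\Theta$. Local alternatives are written $\theta_h=\theta_0+(h_\alpha/\sqrt T,\,h_\sigma/\sqrt n)$. The letters $c,C$ denote positive constants.

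The following conditions are assumed throughout.

**(A1)** $f$ and $g$ are smooth in $(x,\theta)$. The function $f$ and its derivatives have polynomial growth, $g$ and its derivatives are bounded, and $\Gamma\ge cI$.

**(A2)** Solutions do not explode, and $\sup_{\theta,t}E_\theta|x(t)|^p<\infty$ for all $p$. For measurable $\psi,\psi'$ bounded by 1, $|\mathrm{Cov}_\theta(\psi(x(t)),\psi'(x(t')))|\le Ce^{-c|t-t'|}$. At $\theta_*$ there is a unique invariant law $\mu$.

**(A3)** If $f(\cdot;\alpha)=f(\cdot;\alpha_*)$ $\mu$-a.e., then $\alpha=\alpha_*$, and likewise for $\Gamma$ and $\sigma$. The matrix $\mathcal I=\mathrm{diag}(\mathcal I_\alpha,\mathcal I_\sigma)$ is positive definite, where, at $\theta_*$,
$$\mathcal I_\alpha=\int\partial_\alpha f^\top\Gamma^{-1}\partial_\alpha f\,d\mu,\qquad
h_\sigma^\top\mathcal I_\sigma h_\sigma=\frac1{4\pi}\int\!\!\int_{\mathbb R}\mathrm{tr}\Big[\big((\lambda^{2q}\Pi+\Gamma)^{-1}\partial_\sigma\Gamma[h_\sigma]\big)^2\Big]d\lambda\,d\mu.\tag{4}$$

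**Definition 1.** A *Gaussian filter* computes predictions $(m_k,V_k)$, starting from $m_0=x(0)$ and $V_0=0$. With innovation $\nu_k=z_k-\mathbf Cm_k$ and variance $\Sigma_k=\mathbf CV_k\mathbf C^\top+\Pi$, it sets
$$m=m_k+V_k\mathbf C^\top\Sigma_k^{-1}\nu_k,\qquad V=V_k-V_k\mathbf C^\top\Sigma_k^{-1}\mathbf CV_k,$$
and then, with $J=\mathbf A+\mathbf G\,\partial_xf(m;\alpha)$,
$$\begin{aligned}m_{k+1}&=m+\Delta\big[\mathbf Am+\mathbf G(f(m;\alpha)+e_1)\big]+\Delta^2\rho_1,\\ V_{k+1}&=V+\Delta\big[JV+VJ^\top+\mathbf G(\Gamma(m;\sigma)+e_2)\mathbf G^\top\big]+\Delta^2\rho_2.\end{aligned}\tag{5}$$
On the region $|m|\le\Delta^{-c}$, $|V|\le1$, the terms $e_i,\rho_i$ are smooth functions of $(m,V,\theta)$. They and their derivatives grow polynomially in $m$, uniformly in $\Delta$, and $e_i=0$ when $V=0$. Outside this region the filter is arbitrary.

The extended Kalman filter has $e_1=e_2=0$. The order-$\beta$ LL filters of Jimenez (2012b), on any prescribed time discretization, have $e_1=0$ and $e_2=\sum_i\partial_xg_i\,V\,\partial_xg_i^\top$, where the $g_i$ are the columns of $g$. Second order filters are also included.

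**Definition 2.** The *innovation estimator* $\widehat\theta$ is any maximizer over $\Theta$ of
$$\ell(\theta)=-\tfrac12\sum_k\big(\ln\det\Sigma_k+\nu_k^\top\Sigma_k^{-1}\nu_k\big).$$
Let $\Lambda=(T^{-1/2}\partial_\alpha\ell,\ n^{-1/2}\partial_\sigma\ell)$, and let $\bar\Lambda(\theta)$ be the coordinatewise median of $\Lambda(\theta)$ when the data are generated with parameter $\theta$. The *centered innovation estimator* $\widetilde\theta$ is any minimizer of $|\Lambda(\theta)-\bar\Lambda(\theta)|$ over the points of the cubic lattice of mesh $1/n$ that satisfy $|\alpha-\widehat\alpha|\le1/\ln(1/\Delta)$ and $|\sigma-\widehat\sigma|\le\varepsilon^{1/4}$.

In the proofs $\Pi=I$, which is achieved by replacing $x_j$ with $\Pi^{-1/2}x_j$.

**The frozen filter.** Write
$$\mathcal R(S;\Gamma)=\mathbf AS+S\mathbf A^\top+\mathbf G\Gamma\mathbf G^\top-S\mathbf C^\top\mathbf CS.$$
Let $\bar S(x;\sigma)>0$ solve $\mathcal R(\bar S;\Gamma(x;\sigma))=0$, and put $K=\bar S\mathbf C^\top$ and $F=\mathbf A-K\mathbf C$.

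By Kalman–Bucy theory (Kwakernaak & Sivan 1972), $\bar S$ is smooth in $\Gamma$ and $F$ is stable. The solution $S^f$ of $\dot S=\mathcal R(S;\Gamma)$, $S(0)=0$, is positive definite at positive times and increases to $\bar S$ exponentially fast. Hence the propagators of $F$ and of $\mathbf A-S^f\mathbf C^\top\mathbf C$ decay exponentially. By the variational equations, these decay properties extend to all derivatives in $\Gamma$. By (A1), they are uniform in $(x,\sigma)$.

The last diagonal block of $\mathcal R=0$ and the last block row of $F$ give
$$K_qK_q^\top=\Gamma,\qquad-\mathbf CF^{-1}\mathbf G=K_q^{-1}.\tag{6}$$
With $K_0$ the gain at $\sigma_0$ and $|\cdot|$ the Frobenius norm, define
$$\mathsf k(x;\sigma)=\int_0^\infty|\mathbf Ce^{sF}(K-K_0)|^2ds,\qquad
\mathsf i_h(x)=|K_q^{-1}\partial_\alpha f\,h_\alpha|^2+\int_0^\infty|\mathbf Ce^{sF}\partial_\sigma K[h_\sigma]|^2ds,$$
the latter at $\theta_0$. Since $(\mathbf C,F)$ is observable, $\mathsf k(x;\sigma)=0$ forces $K=K_0$, and so $\Gamma(x;\sigma)=\Gamma(x;\sigma_0)$.

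The matrix $\Psi=I+\mathbf C(i\lambda-\mathbf A)^{-1}K$ satisfies $\Psi\Psi^*=I+\lambda^{-2q}\Gamma$ and $\Psi^{-1}\partial_\sigma\Psi=\mathbf C(i\lambda-F)^{-1}\partial_\sigma K$. Parseval's identity and (6) therefore give $\int\mathsf i_h\,d\mu=h^\top\mathcal Ih$ at $\theta_*$.

**Time averages.** By (A2), the occupation measures of $x$ on $[0,T]$ are tight, with uniformly integrable moments. By Itô's formula, their limit points annihilate the image of $C_c^\infty$ under the generator at $\theta_*$. They are thus invariant (Ethier & Kurtz 1986, Theorem 4.9.17) and equal to $\mu$. Hence, for continuous $\psi$ of polynomial growth,
$$\frac1T\int_0^T\psi(x(t);\theta,\theta_0)dt\to\int\psi(\cdot;\theta,\theta_*)d\mu\tag{7}$$
in probability, uniformly in $\theta$. The same holds for Riemann sums whose mesh tends to zero.

**Fast time and orders of magnitude.** Processes will be indexed by $s=t/\varepsilon\in[0,n]$. Let $W(s)=\mathbf w(\varepsilon s)/\delta$. Realize the measurement errors as $\sqrt\tau\,\eta_k=B((k+1)\tau)-B(k\tau)$, with $B$ an independent Wiener process. Let $\mathcal F_s$ be the filtration of $(W,B)$.

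Random functions of $\theta$ are measured in the Sobolev algebras $H^p(\Theta)$, with $p$ large. Following Erdős et al. (2013), $X=O(b)$ means that
$$P\big(\sup\|X\|_{H^p}>\varepsilon^{-\gamma}b\big)\le C_{p,\gamma,N}\,\varepsilon^N\qquad\text{for all }p,\ \gamma>0,\ N,$$
where the supremum runs over the times or blocks considered. Such estimates may be differentiated in $\theta$. A quantity is *negligible* if it is $O(\varepsilon^N)$ for every $N$. By (A2), (3) and Burkholder's inequality, $x=O(1)$.

In a stochastic differential equation, "$+\,O(b)$" means that the integrated equation holds after terms $O(b)$ are added to the unknown and to the integrands. The terms added to stochastic integrands must be adapted.

**Lemma 3.** *Let $\mathsf F(s)$, $s\ge s_0$, be an $\mathcal F_{s_0}$-measurable linear operator whose propagator from $s'$ to $s$ has norm at most $Ce^{-c(s-s')}$ in $H^p$. If $dX=\mathsf FX\,ds+O(b)$, then*
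$$\|X(s)\|\le Ce^{-c(s-s_0)}\|X(s_0)\|+O(b).$$

**Proof.** Use variation of constants, and bound the ordinary integrals pathwise. In the stochastic integrals, truncate the integrands at $\varepsilon^{-\gamma}b$, apply Burkholder's inequality in the Hilbert space $H^p$, and take a union bound over unit time intervals. ∎

Put $\lambda_0=\ln^2(1/\varepsilon)$. After a delay $\lambda_0$, an initial value of polynomial size has a negligible effect.

## 3 Innovation estimators based on Gaussian filters

### 3.1 Convergence

Let $D=\mathrm{diag}(\varepsilon^{q-j+1/2}I)_{j=1}^q$. For $s\in[k\tau,(k+1)\tau)$ put
$$m(s)=m_k,\qquad u(s)=D^{-1}(x(k\tau)-m_k),\qquad S(s)=D^{-1}V_kD^{-1}.$$
These processes are adapted.

**Lemma 4.** *One has $u=O(1)$ and $S=O(1)$, and $S-\bar S(x(s);\cdot)=O(\varepsilon^{1/3})$ for $s\ge\lambda_0$. Moreover,*
$$du=\mathbf Au\,ds+\delta\mathbf G[f(x;\alpha_0)-f(m;\alpha)]ds+\mathbf Gg(x;\sigma_0)dW-S\mathbf C^\top(u_1ds+dB)+O(\delta^3),\tag{8}$$
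$$dS=\big[\mathcal R(S;\Gamma(m;\sigma))+\delta^2N(m,S;\theta)\big]ds+O(\delta^3),\tag{9}$$
*where $N$ is linear in $S$, with smooth coefficients of polynomial growth.*

**Proof.** Fix $p$, and stop at the first observation time at which $\|u\|+\|S\|>\varepsilon^{-1/8}$. Until then $m-x=O(\varepsilon^{3/8})$ and $V_k=O(\varepsilon^{7/8})$. So (5) applies, and Taylor's formula can be used in $H^p$.

Since $\mathbf CD=\sqrt\tau\,\mathbf C$,
$$\nu_k=\eta_k+\sqrt\tau\,u_1,\qquad\Sigma_k=I+\tau S_{11}.\tag{10}$$
The measurement update subtracts $S\mathbf C^\top\Sigma_k^{-1}(\tau u_1+\sqrt\tau\eta_k)$ from $u$, and $\tau S\mathbf C^\top\Sigma_k^{-1}\mathbf CS$ from $S$. The identities $D^{-1}\mathbf AD=\mathbf A/\varepsilon$ and $D^{-1}\mathbf G=\mathbf G/\delta$ turn (5) into the other terms of (8)–(9). The function $N$ collects the contribution of $\partial_{x_q}f$ and the part of $e_2$ that is linear in $V_{qq}$.

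The terms omitted at each step are $\tau$ times the following orders, multiplied by polynomials of degree at most three in $\|u\|$ and $\|S\|$:

- $\sqrt\tau$, from $\Sigma_k-I$ and from the variation of $x,u,S$ within the step;
- $\delta^3$, from $e_1$;
- $\delta^4$, from $\rho_1$, $\rho_2$ and the remaining parts of $\partial_xf$ and $e_2$.

Thus (8)–(9) hold up to the stopping time with errors $O(\varepsilon)$. They hold with errors $O(\delta^3)$ once $u,S=O(1)$ is known.

Divide time into windows of length $\lambda_0$, and let $\bar x$ be the state at the start of a window. Let $S^\circ$ be $S^f$ on the first window and $\bar S$ on the others, both computed with $\Gamma(\bar x;\sigma)$. Put $F^\circ=\mathbf A-S^\circ\mathbf C^\top\mathbf C$. Then $R=S-S^\circ$ satisfies
$$dR=(F^\circ R+RF^{\circ\top}-R\mathbf C^\top\mathbf CR)ds+O(\varepsilon^{3/8}),$$
with no stochastic integral. Outside an event of probability smaller than every power of $\varepsilon$, the errors in this equation and the jumps of $S^\circ$ between windows are at most $\varepsilon^{1/3}$. While $\|R\|\le\varepsilon^{1/5}$, so is the quadratic term. On a window starting at $s_0$ this gives
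$$\|R(s)\|\le Ce^{-c(s-s_0)}\|R(s_0)\|+C\varepsilon^{1/3}.$$
Since $R(0)=0$ and $Ce^{-c\lambda_0}<1/2$, induction yields $\|R\|\le C\varepsilon^{1/3}$ up to the stopping time.

Equation (8) now reads $du=F^\circ u\,ds+O(1)$. Lemma 3, applied window by window, gives $u=O(1)$. The probability of stopping before $n$ is therefore smaller than every power of $\varepsilon$. ∎

Next, the likelihood is expanded on blocks. Fix a small $\kappa>0$ and put
$$L=\varepsilon^{-\kappa},\qquad I_j=[jL,(j+1)L),\qquad s_j=jL-\sqrt L,$$
with $L$ and $\sqrt L$ rounded to multiples of $\tau$. From now on $O(b)$ may contain a factor $L^C$, with $C$ independent of $\kappa$. Only finitely many Sobolev norms are needed. So, by (3), $\kappa$ can be taken small enough that $O(\varepsilon^{1/4})$ and $O(T^{-1/2})$ tend to zero.

For $j\ge1$, freeze all coefficients at $\bar x=\bar x_j=x(s_j)$. Put $g_0=g(\bar x;\sigma_0)$ and $\varphi=f(\cdot;\alpha_0)-f(\cdot;\alpha)$. Let $\zeta=\zeta^{(j)}$ be $\bar S(\bar x;\sigma_0)^{1/2}$ times a new independent standard normal vector. Let $\mathcal G_j$ be generated by $\mathcal F_{s_j}$ and the $\zeta^{(i)}$ with $i<j$. For $s\ge s_j$ define
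$$du^0=Fu^0ds+\mathbf Gg_0dW-KdB,\quad u^0(s_j)=\zeta,\qquad d\nu^0=u^0_1ds+dB,\quad\nu^0(s_j)=0.$$
These processes depend on $\sigma$ but not on $\alpha$.

At $\sigma_0$, and given $\mathcal G_j$, they are the error and the innovation of a stationary Kalman–Bucy filter. Hence $\nu^*=\nu^0(\sigma_0)$ is a Wiener process, and $u^0(s;\sigma_0)$ is independent of $\nu^*$ up to time $s$. By subtraction,
$$y(s):=u^0(s;\sigma)-u^0(s;\sigma_0)=\int_{s_j}^se^{(s-s')F}(K_0-K)\,d\nu^*(s').$$
Let $\ell_j$ be the contribution of $I_j$ to $\ell$.

**Lemma 5.** *For every complete block with $j\ge1$,*
$$\ell_j(\alpha_0,\sigma)-\ell_j(\theta_0)=-\int_{I_j}y_1\cdot d\nu^*-\frac12\int_{I_j}|y_1|^2ds+\delta X_j+O(\delta^2),\tag{11}$$
$$\ell_j(\alpha,\sigma)-\ell_j(\alpha_0,\sigma)=-\delta\int_{I_j}K_q^{-1}\varphi\cdot d\nu^0-\frac{\varepsilon L}2\varphi^\top\Gamma^{-1}\varphi+\varepsilon Y_j+O(\delta^3).\tag{12}$$
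*Here $X_j,Y_j=O(1)$ are polynomial functionals of the Gaussian noise. They satisfy $E(X_j|\mathcal G_j)=0$, and $E(Y_j|\mathcal G_j)$ is negligible at $\sigma=\sigma_0$.*

**Proof.** By (10), the $k$-th term of $-2\ell$ is
$$|\eta_k|^2+2\sqrt\tau\,u_1\cdot\eta_k+\tau|u_1|^2+\tau(\mathrm{tr}\,S_{11}-\eta_k^\top S_{11}\eta_k)+O(\tau^{3/2}).$$
The fourth term is a martingale difference, whose sum over a block is $O(\sqrt\tau)$. So, up to a term free of $\theta$,
$$\ell_j=-\int_{I_j}u_1\cdot dB-\frac12\int_{I_j}|u_1|^2ds+O(\delta^3).\tag{13}$$

Each expansion below follows from Lemma 3, applied to the difference of its two sides with the operator $F$ or $R\mapsto FR+RF^\top$. Each application needs a delay $\lambda_0$, and these delays fit into $[s_j,jL]$. The processes $S^1,u^1,v^1$ start from zero at $s_j$, $W$ is measured from $s_j$, and $\partial_q$ means $\partial_{x_q}$.

*Expansion in $\delta$.* From (1), $x=\bar x+\delta\mathbf Gg_0W+O(\delta^2)$. Also $m=x-\delta\mathbf Gu_q+O(\delta^3)$. Lemma 4 and (9) give $S=\bar S+O(\delta)$, and then (8) gives $u=u^0+O(\delta)$. The last block of the equation for $u^0$ now shows that
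$$m=\bar x+\delta\mathbf Gm^1+O(\delta^2),\qquad m^1=g_0W-u^0_q=K_q\nu^0-\zeta_q.$$
Consequently $S=\bar S+\delta S^1+O(\delta^2)$ and $u(\alpha_0,\sigma)=u^0+\delta u^1+O(\delta^2)$, where
$$dS^1=\big(FS^1+S^1F^\top+\mathbf G\,\partial_q\Gamma[m^1]\,\mathbf G^\top\big)ds,$$
$$du^1=Fu^1ds+\mathbf G\,\partial_qg(\bar x;\sigma_0)[g_0W]\,dW-S^1\mathbf C^\top d\nu^0.$$
Substitution in (13) gives (11), with $X_j$ the increment between $\sigma_0$ and $\sigma$ of $-\int_{I_j}u^1_1\cdot d\nu^0$. When $(W,B,\zeta)$ changes sign, $u^1$ is unchanged and $\nu^0$ changes sign. Hence $E(X_j|\mathcal G_j)=0$.

*Dependence on $\alpha$.* Put
$$v=\delta^{-1}[u(\alpha,\sigma)-u(\alpha_0,\sigma)],\qquad R=\delta^{-2}[S(\alpha,\sigma)-S(\alpha_0,\sigma)].$$
Both are $O(1)$, since $u^0$, $\bar S$ and $S^1$ do not depend on $\alpha$. Also $m(\alpha,\sigma)-m(\alpha_0,\sigma)=-\delta^2\mathbf Gv_q+O(\delta^4)$. Subtracting two copies of (8), and two copies of (9), gives
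$$dv=Fv\,ds+\mathbf G\varphi\,ds+\delta\big[\mathbf G\,\partial_q\varphi[m^1]ds-S^1\mathbf C^\top v_1ds-R\mathbf C^\top d\nu^0\big]+O(\delta^2),$$
$$dR=\big(FR+RF^\top-\mathbf G\,\partial_q\Gamma[v_q]\,\mathbf G^\top+N(\bar x,\bar S;\alpha,\sigma)-N(\bar x,\bar S;\alpha_0,\sigma)\big)ds+O(\delta).$$
The first equation gives $v=v^0+O(\delta)$ with $v^0=-F^{-1}\mathbf G\varphi$. The second then gives $R=R^0+O(\delta)$, with $R^0$ a function of $\bar x$ and the parameters. Returning to the first, $v=v^0+\delta v^1+O(\delta^2)$, where
$$dv^1=\big(Fv^1+\mathbf G\,\partial_q\varphi[m^1]-S^1\mathbf C^\top v_1^0\big)ds-R^0\mathbf C^\top d\nu^0.$$
By (6), $v^0_1=K_q^{-1}\varphi$. Substitution in (13) gives (12) with
$$Y_j=-\int_{I_j}v^1_1\cdot(u^0_1ds+dB)-\int_{I_j}v^0_1\cdot u^1_1\,ds.$$

Now let $\sigma=\sigma_0$ and condition on $\mathcal G_j$. The variables $S^1(s)$ and $v^1(s)$ are linear in $\zeta$ and in the past of $\nu^*$. The vector $u^0(s)$ is independent of that past, and its covariance with $\zeta$ is $e^{(s-s_j)F}\bar S$. So the means of $v^1_1\cdot u^0_1$ and $S^1\mathbf C^\top u^0_1$ decay exponentially in $s-s_j$. By its equation, so does the mean of $u^1$. Since $s-s_j\ge\sqrt L$ on $I_j$, the mean of $Y_j$ is negligible. ∎

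The term $\varepsilon Y_j$ has the same order as the term of (12) that identifies $\alpha$. Its mean vanishes because the fluctuations of the gain are functions of past innovations. This is why multiplicative noise does not spoil the estimation of the drift.

### 3.2 Asymptotic properties

**Theorem 6.** *For every Gaussian filter, $\widehat\theta-\theta_0\to0$ in probability. If $a<1/(2q)$, then*
$$\Big(T^{1/2}(\widehat\alpha-\alpha_0),\ T^{1/2}\Delta^{-1/(4q)}(\widehat\sigma-\sigma_0)\Big)\Rightarrow\mathcal N(0,\mathcal I^{-1}).\tag{14}$$

**Proof.** The terms of block $j$ are $\mathcal G_{j+2}$-measurable. Apply Burkholder's inequality separately to even and odd $j$. It shows that the explicit terms of Lemma 5, centered given $\mathcal G_j$ and stripped of their powers of $\delta$, have sums $O(\sqrt n)$. The first block and the last incomplete one contribute $O(1)$. Put $\mathsf k_n(\sigma)=\frac Ln\sum_j\mathsf k(\bar x_j;\sigma)$. Summing (12), and then adding the sum of (11), gives
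$$\frac{\ell(\alpha,\sigma)-\ell(\alpha_0,\sigma)}T=-\frac L{2n}\sum_j(\varphi^\top\Gamma^{-1}\varphi)(\bar x_j)+\bar Y(\theta)+O(T^{-1/2}+\delta),\tag{15}$$
$$\frac{\ell(\theta)-\ell(\theta_0)}n=-\frac12\mathsf k_n(\sigma)+O(n^{-1/2}+\varepsilon),\tag{16}$$
where $\bar Y=O(1)$ and $\bar Y(\alpha,\sigma_0)=0$.

*Consistency.* By (7), $\mathsf k_n$ converges in $C^2$. By (A3), its limit vanishes only at $\sigma_*$, where its Hessian is $2\mathcal I_\sigma$. Thus (16) gives $\widehat\sigma\to\sigma_*$. Since $\partial_\sigma\mathsf k_n(\sigma_0)=0$, the equation $\partial_\sigma\ell(\widehat\theta)=0$ then gives
$$|\widehat\sigma-\sigma_0|\le O(\delta)$$
with probability tending to one.

Consequently $\bar Y(\cdot,\widehat\sigma)$ and its derivatives in $\alpha$ are of order $O(\delta)$. The same argument, applied to (15) at $\sigma=\widehat\sigma$, gives $\widehat\alpha\to\alpha_*$ and $|\widehat\alpha-\alpha_0|\le O(T^{-1/2}+\delta)$.

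*Hessian.* Differentiate (15) and (16) twice. By (15), the normalized mixed derivative is $O(T/\sqrt{nT})=O(\delta)$. Therefore
$$\partial_h^2\,\ell(\theta_h)\to-\mathcal I\tag{17}$$
in probability, uniformly on sets of the form $|\alpha-\alpha_0|\le o(1)$, $|\sigma-\sigma_0|\le2\varepsilon^{1/4}$.

*Score.* Differentiating (11) and (12) at $\theta_0$ gives
$$(\delta^{-1}\partial_\alpha\ell_j,\ \partial_\sigma\ell_j)(\theta_0)=Z_j+\delta Z_j'+Q_j,\qquad Q_j=O(\delta^2).\tag{18}$$
Here $Z_j'=(\partial_\alpha Y_j,\partial_\sigma X_j)$ has negligible conditional mean, and
$$h\cdot Z_j=\int_{I_j}H_j\cdot d\nu^*,\qquad H_j(s)=K_q^{-1}\partial_\alpha f\,h_\alpha+\int_{s_j}^s\mathbf Ce^{(s-s')F}\partial_\sigma K[h_\sigma]\,d\nu^*(s').$$
It follows that
$$\Lambda(\theta_0)=n^{-1/2}\sum_jZ_j+n^{-1/2}\sum_jQ_j+o_P(1).\tag{19}$$

On $I_j$, $E(|H_j|^2|\mathcal G_j)$ equals $\mathsf i_h(\bar x_j)$ up to a negligible term. Remove from each integral $h\cdot Z_j$ its last $\sqrt L$ units of time. The removed parts have total variance at most $Cn/\sqrt L$. The remaining parts are martingale differences for $(\mathcal G_{j+1})$. By (7), the sum of their conditional variances is $n(h^\top\mathcal Ih+o_P(1))$, and their fourth moments are at most $L^C$. The martingale central limit theorem gives
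$$n^{-1/2}\sum_jZ_j\Rightarrow\mathcal N(0,\mathcal I).\tag{20}$$

Up to this point $a$ was arbitrary. The second sum in (19) is $O(\sqrt{T\varepsilon})$, which tends to zero if $a<1/(2q)$ and $\kappa$ is small. Then (14) follows from $\Lambda(\widehat\theta)=0$, (17) and (20). ∎

### 3.3 Efficiency

The exact likelihood will not be expanded. Instead, the information in the data is bounded from above, and the innovation score is shown to exhaust the bound. The *affinity* of two laws with densities $p,p'$ is $\int\sqrt{pp'}=1-\mathsf H^2/2$, where $\mathsf H$ is their Hellinger distance.

**Lemma 7.** *Fix $L'\ge1$ and let $h$ be bounded. Partition $[0,n]$, at multiples of $\tau$, into intervals with lengths in $[L',2L']$. Add to the observations the values of $x$ at the partition points. The laws of these enlarged data under $\theta_0$ and $\theta_h$ have affinity at least*
$$\exp\big(-\tfrac18h^\top\mathcal Ih-C/L'\big)-o(1),$$
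*with $C$ independent of $L'$.*

**Proof.** The enlarged data form a Markov chain, so it is enough to study one interval $[0,l]$. Let its initial state satisfy $|\bar x|\le\varepsilon^{-\gamma}$, with $\gamma$ small. Cut $f$ off outside the unit ball around $\bar x$. This changes the law on the interval by less than every power of $\varepsilon$. The process $\xi=D^{-1}(x-e^{\varepsilon s\mathbf A}\bar x)$ solves
$$d\xi=\mathbf A\xi\,ds+\mathbf G\big[\delta f(x;\alpha)ds+g(x;\sigma)dW\big],\qquad\xi(0)=0,$$
and the data of the interval are equivalent to
$$\mathcal D=\Big(\xi(l),\ \big(\sqrt\tau\,\xi_1(k\tau)+\eta_k\big)_k\Big).$$
Join $\theta_0$ to $\theta_h$ by the path $\theta_0+t(h_\alpha/\delta,h_\sigma)$, $0\le t\le n^{-1/2}$.

*The linear model.* Replace $\delta f$ by $t\dot f$, where $\dot f=\partial_\alpha f(\bar x;\alpha_0)h_\alpha$, and replace $g$ by $g(\bar x;\sigma_0+th_\sigma)$. Let $\mathsf J$ be the Fisher information about $t$, at $t=0$, of this Gaussian model. It is the information in the noisy observations plus that in the conditional law of $\xi(l)$. Both are given by the Kalman filter.

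As $\tau\to0$, the moments of this filter converge with error of order $\tau$ to those of the Kalman–Bucy filter. The $t$-derivative $\psi$ of the Kalman–Bucy mean solves
$$d\psi=(\mathbf A-S^f\mathbf C^\top\mathbf C)\psi\,ds+\mathbf G\dot f\,ds+\partial_tS^f\mathbf C^\top d\nu,$$
with $\nu$ a Wiener process. Exponential convergence of $S^f$, and $S^f(l)\ge S^f(1)\ge cI$, give
$$\begin{aligned}\mathsf J&=\int_0^lE|\psi_1|^2ds+\Big[E\,\psi^\top(S^f)^{-1}\psi+\tfrac12\mathrm{tr}\big(((S^f)^{-1}\partial_tS^f)^2\big)\Big](l)+o(1)\\&\le l\,\mathsf i_h(\bar x)+C(1+|\bar x|^C),\end{aligned}\tag{21}$$
with $C$ independent of $L'$.

*The nonlinear model.* Let $\omega=(W,\eta)$ be the Gaussian noise of the interval. Let $\nabla$ be the Malliavin derivative and $\mathrm{div}$ its adjoint. In the linear model at $t=0$, write $\mathcal D=\mathsf M\omega$ and $\partial_t\mathcal D=\mathsf M'\omega+\mathsf b$.

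For fixed $L'$, the Hilbert–Schmidt norm of $\mathsf M'$ is bounded. Also $\mathsf M\mathsf M^*\ge cI$, by controllability and the presence of the $\eta_k$. Put
$$\mathsf M^+=\mathsf M^*(\mathsf M\mathsf M^*)^{-1},\quad\mathsf P=\mathsf M^+\mathsf M,\quad\mathsf K=\mathsf M^+\mathsf M',\quad U^0=\big(\mathsf K-(1-\mathsf P)\mathsf K^*\big)\omega+\mathsf M^+\mathsf b.$$
Then $\mathsf MU^0=\mathsf M'\omega+\mathsf b$, so the score of the linear model is $E(\mathrm{div}\,U^0|\mathsf M\omega)$. The operator in $U^0$ is $\mathsf{PKP}$ plus an antisymmetric one. Hence $\mathrm{div}\,U^0$ is already a function of $\mathsf M\omega$, and $E(\mathrm{div}\,U^0)^2=\mathsf J$.

Let $b=\varepsilon^{-C\gamma}(\delta+T^{-1/2})$, where $C$ may increase below and $\gamma$ is small enough that $b$ is bounded by a positive power of $\varepsilon$. The coefficients $\delta f$ and $g$, and their $t$-derivatives, differ from those of the linear model at $t=0$ by at most $Cb(1+|\xi|)$. Their derivatives in $\xi$ are at most $Cb$. Apply Burkholder's and Gronwall's inequalities to the equations for $\xi$, $\partial_t\xi$ and their Malliavin derivatives. They show that
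$$\mathcal D-\mathsf M\omega\qquad\text{and}\qquad\partial_t\mathcal D-\mathsf M'\omega-\mathsf b$$
have norm at most $C_pb$ in $\mathbb D^{2,p}$, for all $p$. The constants do not depend on the number of observations, because the weights $\tau$ add up to $l$.

Let $\mathsf E=\nabla\mathcal D-\mathsf M$ and $\chi=\chi_0(\|\mathsf E\mathsf M^+\|_{HS}^2)$. Here $\chi_0$ is smooth with values in $[0,1]$, equals 1 near 0, and vanishes beyond $1/4$. On the support of $\chi$ define
$$U=U^0+\mathsf M^+(1+\mathsf E\mathsf M^+)^{-1}(\partial_t\mathcal D-\nabla\mathcal D\,U^0),$$
so that $\nabla\mathcal D\,U=\partial_t\mathcal D$. For a test function $\phi$, integration by parts gives
$$\partial_tE[\phi(\mathcal D)\chi^2]=E[\phi(\mathcal D)\chi\,\Xi],\qquad\Xi=\mathrm{div}(\chi U)-\langle\nabla\chi,U\rangle+2\partial_t\chi.$$
The divergence has norm at most 1 from $\mathbb D^{1,2}$ to $L^2$ (Nualart 2006, Proposition 1.3.1). Hence $\|\Xi-\mathrm{div}\,U^0\|_2\le Cb$.

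By the Cauchy–Schwarz inequality, the measures $E[\chi^2;\mathcal D\in\cdot\,]$ have Fisher information at most $E\Xi^2$. They differ from the laws of $\mathcal D$ by less than every power of $\varepsilon$. Integrating the derivative of the square root of their densities over $t$ yields
$$\mathsf H^2\le(\mathsf J+o(1))/(4n),\tag{22}$$
uniformly for $|\bar x|\le\varepsilon^{-\gamma}$.

*The whole record.* By (7), (21) and (22), the conditional squared Hellinger distances add up to at most $v'=\frac14h^\top\mathcal Ih+C/L'$, with $P_{\theta_0}$-probability tending to one. Stop the chain before the first interval at which this sum would exceed $v'$, or at which $|\bar x|>\varepsilon^{-\gamma}$.

The affinity of the stopped chains is an average of products of conditional affinities. It is therefore at least $e^{-v'/2}-o(1)$. Records that are actually stopped contribute at most $P_{\theta_0}(\text{stop})^{1/2}=o(1)$ to it. ∎

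The next lemma removes the restriction on $a$.

**Lemma 8.** *For every $a$, $\Lambda(\theta_0)-\bar\Lambda(\theta_0)\Rightarrow\mathcal N(0,\mathcal I)$, and $\bar\Lambda(\theta_h)-\bar\Lambda(\theta_0)\to0$ for bounded $h$.*

**Proof.** Restart the filter at $s_j$ from $u=0$ and $S=\bar S(\bar x_j;\cdot)$. The proofs of Lemmas 4 and 5 apply to this second run. Let $(u',S')$ be the difference of the two runs, and suppose that it is $O(b)$ from some time on. The errors listed in Lemma 4 are either common to both runs or Lipschitz in $(u,S)$ with constant $O(\delta^3)$. Thus
$$dS'=(FS'+S'F^\top)ds+O(\delta b),\qquad du'=Fu'ds-S'\mathbf C^\top(u_1ds+dB)+O(\delta b).$$
By Lemma 3, the difference is $O(\delta b)$ after a further delay $2\lambda_0$. Iteration shows that it is negligible on $I_j$. So the $Q_j$ in (19) may be computed from the restarted filter. They are then functions of $\bar x_j$, $\theta_0$ and the noise after $s_j$.

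Regard $\theta_0$ as a second variable. That is, solve (1) on $[s_j,(j+1)L]$ from $\bar x_j$, with the same noise for all $\theta_0\in\Theta$, and with $f$ cut off outside the unit ball around $\bar x_j$. The solution is smooth in $\theta_0$. Its variational equations show that $x=\bar x_j+\delta\mathbf Gg_0W+O(\delta^2)$ holds with all derivatives in $\theta_0$. The proofs of Lemmas 4 and 5 therefore apply in $H^p(\Theta\times\Theta)$, and $Q_j=O(\delta^2)$ in the $C^1$ norm with respect to $\theta_0$. Define
$$\bar Q(\bar x;\cdot)=E\big(Q_j\,1\{\|Q_j\|_{C^1}\le\delta^{3/2}\}\ \big|\ \bar x_j=\bar x\big),\qquad\Upsilon(\theta)=n^{-1/2}\sum_j\bar Q(\bar x_j;\theta).$$
With probability tending to one, the truncation is inactive. The truncated and conditionally centered $Q_j$ have a sum of variance at most $Cn\delta^3$. So (19) becomes
$$\Lambda(\theta_0)=n^{-1/2}\sum_jZ_j+\Upsilon(\theta_0)+o_P(1).$$

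By (A2), $\Upsilon(\theta_0)$ has variance at most $C\delta^3/\varepsilon=C\delta$. Together with (20), this shows that $\Lambda(\theta_0)-E\Upsilon(\theta_0)\Rightarrow\mathcal N(0,\mathcal I)$. Taking medians gives $\bar\Lambda(\theta_0)-E\Upsilon(\theta_0)\to0$. This proves the first assertion, and also that $\Upsilon(\theta_0)=\bar\Lambda(\theta_0)+o_P(1)$ under $\theta_0$.

The same holds with $\theta_h$ as true parameter. Moreover,
$$|\Upsilon(\theta_h)-\Upsilon(\theta_0)|\le Cn^{1/2}\delta^{3/2}T^{-1/2}=C\delta^{1/2}.$$
Thus the single statistic $\Upsilon(\theta_0)$ concentrates at $\bar\Lambda(\theta_0)$ under $\theta_0$, and at $\bar\Lambda(\theta_h)$ under $\theta_h$. Apply Lemma 7 with a partition containing the $s_j$. The two laws of this statistic have affinity bounded away from zero, so the distance between the two centers tends to zero. ∎

**Theorem 9.** *For every $a$, the model (1)–(2) is locally asymptotically normal. If $p_\theta$ is the exact density of the observations, then under $\theta_0$*
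$$\ln\frac{p_{\theta_h}}{p_{\theta_0}}=h\cdot\big(\Lambda(\theta_0)-\bar\Lambda(\theta_0)\big)-\tfrac12h^\top\mathcal Ih+o_P(1),\tag{23}$$
*whichever Gaussian filter defines $\Lambda$. The estimator $\widetilde\theta$ satisfies (14) and is asymptotically efficient. So is $\widehat\theta$ if $a<1/(2q)$.*

**Proof.** Let $v=h^\top\mathcal Ih$, and let $Y$ be the right side of (23) without its remainder. By Lemma 8, $Y\Rightarrow\mathcal N(-v/2,v)$ under $\theta_0$. By Lemma 8 and (17), with $\theta_h$ as true parameter, $Y\Rightarrow\mathcal N(v/2,v)$ under $\theta_h$.

Write $p=p_{\theta_0}$ and $p'=p_{\theta_h}$. Discarding data cannot decrease affinity. So Lemma 7, with $L'\to\infty$, gives $\liminf\int\sqrt{pp'}\ge e^{-v/8}$. For $b>0$,
$$\begin{aligned}\int_{|Y|\le b}\big(\sqrt p\,e^{Y/4}-\sqrt{p'}\,e^{-Y/4}\big)^2\le{}&E_{\theta_0}[e^{Y/2};|Y|\le b]+E_{\theta_h}[e^{-Y/2};|Y|\le b]\\&-2\int\sqrt{pp'}+2P_{\theta_0}(|Y|>b)^{1/2}.\end{aligned}$$
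Each of the two expectations has upper limit at most $e^{-v/8}$. The upper limit of the left side is therefore at most $2\limsup P_{\theta_0}(|Y|>b)^{1/2}$. The left side increases with $b$, while this bound tends to zero as $b\to\infty$. So the left side tends to zero for each $b$. Hence $(p'/p)e^{-Y}\to1$ in probability, which is (23).

Lemma 8 holds along every sequence $\theta_0\to\theta_*$. Joining two parameters by steps of unit length in the coordinate $h$ then gives
$$\bar\Lambda(\theta_h)-\bar\Lambda(\theta_0)=o(1+|h|),$$
uniformly on shrinking neighborhoods of $\theta_*$. With (17), uniformly on the search set of Definition 2,
$$(\Lambda-\bar\Lambda)(\theta_h)=(\Lambda-\bar\Lambda)(\theta_0)-\mathcal Ih+o_P(1+|h|).$$
Put $h^*=\mathcal I^{-1}(\Lambda-\bar\Lambda)(\theta_0)$. By the bounds on $\widehat\theta-\theta_0$ in the proof of Theorem 6, the search set contains a point with $h=h^*+o_P(1)$. The minimum is therefore $o_P(1)$, and every minimizer has $h=h^*+o_P(1)$. This proves (14) for $\widetilde\theta$.

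Finally, (14) holds along every sequence $\theta_0\to\theta_*$. The estimators are thus regular, and attain the bound of the convolution theorem (van der Vaart 1998, Chapters 8 and 9). ∎

The matrix $\mathcal I_\alpha$ is also the information per unit time in a continuous, complete and noise-free record. To first order, then, hidden coordinates and measurement errors cost nothing in the estimation of the drift. They determine the rate for the diffusion parameters.

## 4 Innovation estimators based on LL filters with additive noise

A fitted model is commonly checked by testing its innovations for Gaussian whiteness. For additive noise this practice can be justified in total variation, and the uncentered estimator remains efficient on longer records.

**Theorem 10.** *Let $g$ be independent of $x$, and use the order-1 LL filter or the extended Kalman filter. Suppose that $a<1/q$, or that $a<2/q$ and $f$ is affine in $x_q$. Then, at $\theta_0$, the total variation distance between the law of $(\Sigma_k^{-1/2}\nu_k)_{k<M}$ and that of $M$ independent standard normal vectors tends to zero. Moreover, $\widehat\theta$ satisfies (14) and is asymptotically efficient.*

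**Proof.** Cut $f$ off inside the filter for $|m|>\Delta^{-c}$, so that the filter is always defined. By Lemma 4 this changes nothing, with probability tending to one.

Let $\bar m(t)$ be the point at which the filter linearizes the drift at time $t$. It is a function of past observations. Let $\widetilde P$ be the law of (1)–(2) when $f(x)$ is replaced by $f(\bar m)+\partial_xf(\bar m)(x-\bar m)$. This model is conditionally Gaussian (Liptser & Shiryaev 2001), and by induction on $k$ the filter is exact for it. Under $\widetilde P$, the standardized innovations are therefore independent and standard normal.

Let $\mathsf r(t)$ be the difference of the two drifts. By Lemma 4, the last block of $x-\bar m$ is $O(\varepsilon^{1/2})$, and the others are $O(\varepsilon^{3/2})$. So $\mathsf r=O(\varepsilon)$, and $\mathsf r=O(\varepsilon^2)$ if $f$ is affine in $x_q$. In both cases of the theorem, $\int_0^T|g^{-1}\mathsf r|^2dt\to0$ in probability.

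Stop when this integral reaches $b$. Girsanov's theorem and Pinsker's inequality give
$$\|P_{\theta_0}-\widetilde P\|_{TV}\le C\sqrt b+C\,P_{\theta_0}\Big(\int_0^T|g^{-1}\mathsf r|^2dt\ge b\Big).$$
Since $b$ is arbitrary, the first assertion follows.

Under $\widetilde P$, $h\cdot\Lambda(\theta_0)$ is a sum of conditionally centered terms, linear and quadratic in the standardized innovations. Their coefficients are $O(\sqrt{\tau/T})$, so the conditional Lindeberg condition holds. By (10), the sum of their conditional variances is
$$\frac1n\int_0^n\big|\delta^{-1}\partial_\alpha u_1\,h_\alpha+\partial_\sigma u_1\,h_\sigma\big|^2ds+o_P(1).$$
By the expansions of $u$ and $v$ in Lemma 5, the integrand is $|H_j|^2+O(\delta)$ on $I_j$. Summation over blocks and (7) show that this expression tends to $h^\top\mathcal Ih$ under $P_{\theta_0}$, and hence under $\widetilde P$.

The martingale central limit theorem gives $\Lambda(\theta_0)\Rightarrow\mathcal N(0,\mathcal I)$ under $\widetilde P$, and hence under $P_{\theta_0}$. Consistency and (17) yield (14), and Theorem 9 yields efficiency. ∎

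## 5 A test model

For $r=1$, the integral over $\lambda$ in (4) is a beta integral, and
$$\mathcal I_\sigma=\frac{2q-1}{2q^2\sin(\pi/(2q))}\int\Big(\frac{g^2}\Pi\Big)^{1/(2q)}\frac{\partial_\sigma g\,\partial_\sigma g^\top}{g^2}\,d\mu.$$
Consider the Van der Pol oscillator with random input, which is Example 3 of Jimenez (2012a):
$$dx_1=x_2dt,\qquad dx_2=\big(-(x_1^2-1)x_2-x_1+\alpha\big)dt+\sigma\,d\mathbf w,\qquad\sigma>0.$$
To check (A2), put $y=x_2+x_1^3/3-x_1$ and $\mathcal V=2+(x_1^2+y^2)/2-y\arctan x_1$. The generator $\mathcal L$ satisfies
$$\mathcal L\mathcal V\le-\tfrac29x_1^4-\frac{y^2}{2(1+x_1^2)}+C(1+x_1^2)\le-c\,\mathcal V^{2/3}+C.$$
So $\exp\sqrt{\mathcal V}$ is a geometric Lyapunov function, uniformly on $\Theta$. Together with hypoellipticity and controllability, this gives (A2) as in Mattingly et al. (2002). Conditions (A1) and (A3) are immediate.

The drift is affine in $x_2$, so Theorem 10 applies for every $a<1$. Up to an arbitrarily small power, this is the familiar condition $M\Delta^2\to0$. For fixed $\theta_0$, the LL innovation estimators are asymptotically independent and efficient, with
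$$T^{1/2}(\widehat\alpha-\alpha_0)\Rightarrow\mathcal N(0,\sigma_0^2),\qquad T^{1/2}\Delta^{-1/8}(\widehat\sigma-\sigma_0)\Rightarrow\mathcal N\Big(0,\tfrac{4\sqrt2}3\,\sigma_0^{3/2}\,\Pi^{1/4}\Big).$$

## 6 Conclusions

For nonlinear equations of order $q\ge2$ whose position is observed with noise, the information bound was computed and the innovation method was shown to attain it. Any Gaussian filter can be used. When $T$ is a large power of $1/\Delta$, the remaining bias is removed by subtracting the median of the score under the model.

The results need $\Delta\to0$, and give no consistency for a fixed sampling period. They assume a known initial state, a known measurement variance, and nondegenerate noise acting on the last block only. It has not been determined whether the ranges of $a$ in Theorems 6 and 10 are the largest possible for a given filter.
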